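# Memory Connects the Superlevel Sets of Partially Observable Reinforcement Learning at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the optimization landscape of policies with memory in partially observable Markov decision processes (POMDPs). We prove that in every finite POMDP with discount factor $\gamma$, any two controllers with $m$ memory states are joined by a path that loses $O(m^{-2/(k-1)}/(1-\gamma))$ in value, where $k$ is at most the number of hidden states. One path serves all rewards at once, and no observability or ergodicity assumption is needed. The dependence on $m$ and $\gamma$ is optimal in the worst case. The same loss suffices to contract every sphere of controllers of dimension up to order $m/\log m$. For the average reward, barriers vanish under a mixing condition. Without that condition, a single POMDP has a barrier of constant height at every memory size.

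As an application, we determine the worst-case order of the minimax gap of finite-memory policies under reward uncertainty. The upper bound also covers uncertainty over finitely many transition kernels.

## 1 Introduction

Policy optimization in a Markov decision process (MDP) is non-concave, yet its landscape is benign. Zeng, Doan and Romberg (2023) showed that its superlevel sets are connected, by paths that do not depend on the reward, and derived a minimax theorem from this fact. They closed by asking whether partial observability destroys the property.

For memoryless policies, sub-optimal local maxima are well known. However, an agent that cannot see the state normally uses memory, and the designer chooses how much. The substantive question is therefore whether adding memory restores connectedness, and how much is needed. The difficulty is that a larger memory also admits more complicated controllers, which occupy all of it and leave no room for a deformation.

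### 1.1 Main Contribution

Our first contribution answers this question for discounted POMDPs. Every barrier between controllers with $m$ memory states has height $O(m^{-2/(k-1)}/(1-\gamma))$ (Theorem 1). The same holds for higher-dimensional holes (Theorem 2), and the bound is attained (Theorem 3). Here $k$ measures how much of the state an observation leaves undetermined. For $k=1$, which includes MDPs, the barriers are exactly zero once $m$ is large enough.

Our second contribution concerns the average reward. Barriers vanish polynomially under a mixing condition (Theorem 4). In general they do not vanish at all, even when a controller with one memory state is optimal (Theorem 5). The same example shows that exact connectedness can fail at every memory size $m\ge2$ in a fixed discounted POMDP.

Finally, we derive a minimax theorem with a sharp error term (Corollary 1).

### 1.2 Related Works

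**Landscapes of Control Problems.** Connectedness for MDPs was also proved by Müller and Montúfar (2022), who describe the geometry of memoryless POMDP policies. Anderson and Montúfar (2026) report experiments in which memory eases optimization. In linear control, static output feedback can have disconnected sublevel sets (Fatkhullin and Polyak, 2021). In contrast, the stabilizing dynamic controllers of full order form at most two components, and only one if a stabilizing controller of lower order exists (Zheng, Tang and Li, 2021). We know of no earlier counterpart for POMDPs.

**Finite-Memory Policies.** Local search over finite-state controllers is classical (Meuleau et al., 1999), as is adding memory to escape local optima (Poupart and Boutilier, 2003). Saldi, Yüksel and Linder (2017), Kara and Yüksel (2022), and Kutay, Eryilmaz and Shroff (2026) bound the value lost by finite approximations.

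**Sources of the Techniques.** The plan of sparsifying a model and then using the freed capacity comes from work on neural networks (Freeman and Bruna, 2017; Kuditipudi et al., 2019). Our sparsification is a parametric version of the partial coloring method of Rothvoss (2017), iterated as in Reis and Rothvoss (2020). Our rerouting step follows the comparison of experiments of Blackwell (1953) and Le Cam (1964). Theorem 5 adapts the equality test of Freivalds (1981), also used by Condon and Lipton (1989).

### 1.3 Connection between Approximation and Connected Superlevel Sets

An approximation theorem produces one good controller of small size. Connectedness concerns every controller, and requires control of the value throughout a deformation. The first property does not imply the second: in Theorem 5 the approximation error is zero for every $m$, while the barrier never shrinks.

**Outline of the paper.** Sections 2 and 3 treat the discounted and average rewards. Section 4 gives the application, and Section 5 lists open questions. The theorems are proved in the appendices.

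## 2 Connected Superlevel Set Under Discounted Reward

A POMDP has finite state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$, an initial distribution $\rho$, and a kernel $P(s',o\mid s,a)$. Let $M_{a,o}$ be the matrix with entries $M_{a,o}(s,s')=P(s',o\mid s,a)$.

A controller $\pi=(\nu,\psi,\eta)$ has memory states, or *nodes*, $Q=\{1,\dots,m\}$. It operates by
$$q_0\sim\nu,\qquad a_t\sim\psi(\cdot\mid q_t),\qquad q_{t+1}\sim\eta(\cdot\mid q_t,a_t,o_{t+1}).$$
The set $\Pi_m$ of these controllers is a product of simplices. For $\gamma\in(0,1)$, the value and its superlevel sets are
$$J_r(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad \mathcal U^m_{\lambda,r}=\{\pi\in\Pi_m: J_r(\pi)\ge\lambda\}.$$

**Assumption 1.** There are subspaces $L_1,\dots,L_N\subseteq\mathbb R^{\mathcal S}$ of dimension at most $k$ such that, for each $(a,o)$, all rows of $M_{a,o}$ lie in one subspace $L_{i(a,o)}$.

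This assumption only names parameters, since every POMDP satisfies it with $k=|\mathcal S|$ and $N=1$. If each observation is compatible with at most $k$ states, it holds with $N=|\mathcal O|$. An MDP has $k=1$.

**Definition 1.** A collection of functions $f_y:\mathcal X\to\mathbb R$ is *$\varepsilon$-equiconnected* if any $x_0,x_1\in\mathcal X$ are joined by a continuous path on which $f_y\ge\min\{f_y(x_0),f_y(x_1)\}-\varepsilon$ for every $y$.

The case $\varepsilon=0$ is the equiconnectedness of Zeng et al. (2023).

Fix a linear space $\mathcal R$ of rewards, of dimension $D$, and let $\mathcal R_1=\{r\in\mathcal R:\|r\|_\infty\le1\}$. A single reward corresponds to $D=1$, and all rewards to $D=|\mathcal S||\mathcal A|$. For $k\ge2$ put
$$\varepsilon_m=\frac{C_k}{1-\gamma}\left(\frac{N+D}{m}\right)^{2/(k-1)},$$
where $C_k$ is a sufficiently large constant that depends only on $k$.

**Theorem 1.** *Let Assumption 1 hold with $k\ge2$. For any $\pi^A,\pi^B\in\Pi_m$ there are a continuous path $(\pi_t)_{t\in[0,1]}$ from $\pi^A$ to $\pi^B$ and a nondecreasing function $\alpha:[0,1]\to[0,1]$ such that*
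$$\big|J_r(\pi_t)-(1-\alpha(t))J_r(\pi^A)-\alpha(t)J_r(\pi^B)\big|\le\varepsilon_m\qquad\text{for all } t \text{ and all } r\in\mathcal R_1.$$
*In particular, $\{J_r\}_{r\in\mathcal R_1}$ is $\varepsilon_m$-equiconnected on $\Pi_m$. If $k=1$ and $m\ge3(2N+D+1)$, the statement holds with zero error.*

Thus every controller can be moved to a global maximizer while its value stays within $\varepsilon_m$ of a nondecreasing curve. The next result removes higher-dimensional obstructions at the same cost.

**Theorem 2.** *Let Assumption 1 hold with $k\ge2$, and let $r\in\mathcal R_1$. There is an absolute constant $c>0$ such that, if $(j+2)\log(j+3)\le cm$, every continuous map from the sphere $S^j$ to $\mathcal U^m_{\lambda,r}$ is null-homotopic in $\mathcal U^m_{\lambda-\varepsilon_m,r}$.*

The range of $j$ is optimal up to the logarithm. To see this, take states and actions $\pm1$, one observation, uniform $\rho$, $s_{t+1}=a_t$ and $r(s,a)=sa$. For $u$ on the boundary of $[-1,1]^m$, let node $q$ loop to itself and play an action whose mean is $2u_q$ clipped to $[-1,1]$. Let $\nu(q)$ be proportional to $(|u_q|-\frac12)_+$. All these controllers have value $\gamma$, and their vectors of means form a sphere of degree one around the origin. Any contraction therefore contains a controller whose means all vanish, and that controller has value $0$.

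The size of the loss is optimal as well.

**Theorem 3.** *For every $k\ge2$ there is $c_k>0$ with the following property. For $\gamma\in[\frac12,1)$ and $m\ge m_0(k,\gamma)$, there are a POMDP satisfying Assumption 1 with $N=1$, a reward with $\|r\|_\infty\le1$, and two optimal controllers in $\Pi_m$, such that every path between them contains a controller of value at most*
$$\max_{\Pi_m}J_r-\frac{c_k}{1-\gamma}\,m^{-2/(k-1)}.$$

This POMDP has $k+1$ states. Its action and observation sets grow with $m$, but for a single reward the bound of Theorem 1 does not depend on their sizes. The barrier persists under any relabeling of the nodes.

To prove Theorem 1, we give weight zero to most nodes and reweight the others, in a way that nearly preserves every Lipschitz convex statistic of the beliefs entering and leaving the nodes. Duality then supplies memory transitions that nearly realize the new weights. We interpolate the old and new flows, as Zeng et al. (2023) interpolate stationary distributions. The freed nodes provide the room to pass to the other controller.

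## 3 Connected Superlevel Set Under Average Reward

We now consider
$$\bar J_r(\pi)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r(s_t,a_t).$$
Theorem 1 gives no information as $\gamma\to1$. Moreover, the memory may mix arbitrarily slowly even when the hidden state mixes quickly. Nevertheless, a condition on the environment alone is enough.

**Assumption 2.** There is $\omega\in(0,1]$ such that $P(s',o\mid s,a)\ge\omega P(s',o\mid\tilde s,a)$ for all $s,\tilde s,s',a,o$.

This holds if all state transition probabilities are at least $\omega$ and the observation is drawn from an arbitrary kernel given $(s',a)$.

**Theorem 4.** *Under Assumptions 1 and 2 with $k\ge2$, the collection $\{\bar J_r\}_{r\in\mathcal R_1}$ is $\bar\varepsilon_m$-equiconnected on $\Pi_m$, where*
$$\bar\varepsilon_m=C_k\,\omega^{-3/2}\left(\frac{N+D}{m}\right)^{2/(3(k-1))}.$$

Without mixing, no amount of memory is enough.

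**Theorem 5.** *For any $0<\varepsilon<\lambda<1$ there is one finite POMDP, with three actions, one observation and two rewards $r,r'$, such that the following hold.*

1. *The reward $r$ lies in $[0,1]$, and a one-node controller has $\bar J_r=1$. For every $m$ there is $\pi^\circ\in\Pi_m$ with $\bar J_r(\pi^\circ)=\lambda$, such that every path from $\pi^\circ$ to a controller of value above $\lambda+\varepsilon$ contains a controller of value at most $\varepsilon$.*
2. *For every $\gamma\in(0,1)$ and $m\ge2$, the set of maximizers of $J_{r'}$ in $\Pi_m$ is disconnected.*

## 4 Application to Robust Reinforcement Learning

### 4.1 Minimax Theorem

Suppose an adversary chooses the reward from a nonempty compact convex set $\mathcal C\subseteq\mathcal R_1$.

**Corollary 1.** *Under Assumption 1 with $k\ge2$,*
$$0\le\min_{r\in\mathcal C}\max_{\pi\in\Pi_m}J_r(\pi)-\max_{\pi\in\Pi_m}\min_{r\in\mathcal C}J_r(\pi)\le\varepsilon_m.$$
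*For $\gamma\ge\frac12$ and sufficiently large $m$, there is an instance with $N=1$ and $D=2$ whose gap is at least $c_km^{-2/(k-1)}/(1-\gamma)$.*

### 4.2 Example: Uncertain Transition Kernels

Consider $n\ge2$ MDPs that differ only in their transition kernels. They share a state set $\mathcal S$, an initial state, and a reward $r$ with $\|r\|_\infty\le1$. Let $J^{(i)}$ be the value in the $i$-th MDP.

Adding a uniformly drawn hidden index to the state gives a POMDP with $k=n$ and $N=|\mathcal S|$. Let $r_i$ equal $r$ when the index is $i$ and vanish otherwise. Then $J^{(i)}=nJ_{r_i}$, and we may take $D\le n$.

By Theorem 1, every barrier of the robust objective $\min_iJ^{(i)}$ has height at most $n\varepsilon_m$. By Corollary 1, the minimax gap against an adversary who mixes over the models is also at most $n\varepsilon_m$. No rectangularity is required.

## 5 Conclusions & Future Work

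Memory restores the connectedness of superlevel sets in every discounted POMDP, up to an error whose worst-case order we have determined. For the average reward, it does so under mixing and can fail completely otherwise.

Three questions remain. We do not know the optimal exponent in Theorem 4. The POMDP of Theorem 5 has absorbing states, so the case of an ergodic hidden chain without Assumption 2 is open. Finally, our paths are built from the model, and we make no claim that a local algorithm finds them efficiently.

## A Proof of Theorems

Distributions are row vectors, and $|\cdot|$ is the Euclidean norm. We allow $\gamma=1$ in the following notation, for use with the average reward. Let $T_\pi$ be the transition matrix of $(s_t,q_t)$. For $z=(z_q)_{q\in Q}$ with $z_q\in\mathbb R_+^{\mathcal S}$, define
$$\operatorname{res}(\pi,z)=\|z-(1-\gamma)\rho\otimes\nu-\gamma zT_\pi\|_1,\qquad R_r(\pi,z)=\sum_{s,q,a}z_q(s)\psi(a\mid q)r(s,a).$$

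A pair $(\pi,x)$ is *exact* if $x$ is a probability vector with zero residual. For $\gamma<1$, this $x$ is the discounted occupancy measure. It depends continuously on $\pi$, and $J_r(\pi)=R_r(\pi,x)$. Inverting $I-\gamma T_\pi$ gives
$$|J_r(\pi)-R_r(\pi,z)|\le\frac{\operatorname{res}(\pi,z)}{1-\gamma}\qquad(r\in\mathcal R_1).\tag{1}$$

A controller *uses* node $q$ if $\nu$ or some row of $\eta$ gives $q$ positive probability. The following compression result is proved in Appendix B. The constant $C_0$ is absolute, and $C_k'$ depends only on $k$.

**Proposition 1.** *Let Assumption 1 hold with $k\ge2$, and let $\gamma\in(0,1]$. Let $(\pi(u),x(u))$, $u\in[0,1]^j$, be a continuous family of exact pairs with any number of nodes. Let $h$ be an integer with*
$$h\ge C_0(j+1)\log(j+2),\qquad \delta:=C_k'\left(\frac{N+D}{h}\right)^{2/(k-1)}<1.$$
*Then the family has a continuous deformation $(\pi_t(u),z_t(u))$, $t\in[0,1]$, along which*
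$$\operatorname{res}(\pi_t,z_t)\le5\delta,\qquad\big|\|z_t\|_1-1\big|\le2\delta,\qquad|R_r(\pi_t,z_t)-R_r(\pi,x)|\le2\delta\quad(r\in\mathcal R_1).\tag{2}$$
*Every $u$ has a neighborhood over which the final controllers together use at most $h$ nodes.*

*If $j=0$, one set of at most $h$ nodes contains both the used nodes and the support of $z_1$. If $j=0$ and $k=1$, the conclusions hold with $h=2N+D+1$ and $\delta=0$.*

### A.1 Proof of Theorem 1

Take $h=\lfloor m/3\rfloor$. If $k\ge2$ and a hypothesis of Proposition 1 fails for $j=0$, then $\varepsilon_m\ge2$ for large $C_k$, and any path works.

Otherwise, compress $\pi^A$ and $\pi^B$ onto node sets $Q_A$ and $Q_B$ of size at most $h$. Choose $Q_C$ disjoint from both, with $|Q_C|=|Q_A|$. Join the compressed controllers by five line segments:

1. Rewrite the nodes of $Q_C$ as a copy of the controller on $Q_A$.
2. Move $\nu$ and $z$ to this copy.
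3. Rewrite all nodes outside $Q_C$ to agree with the compressed $\pi^B$.
4. Move $\nu$ and $z$ to those of the compressed $\pi^B$.
5. Rewrite the nodes of $Q_C$ to agree with the compressed $\pi^B$.

The odd steps change only nodes where $z$ vanishes, so they preserve the residual and $R_r$. In the even steps the residual is convex and $R_r$ is affine.

Concatenate the first compression, these segments, and the reverse of the second compression. The resulting path satisfies the first two bounds in (2), together with
$$\big|R_r(\pi_t,z_t)-(1-\alpha(t))R_r(\pi^A,x^A)-\alpha(t)R_r(\pi^B,x^B)\big|\le2\delta,\tag{3}$$
where $\alpha$ rises from $0$ to $1$ during step 4. By (1), the error in $J_r$ is at most $7\delta/(1-\gamma)$. This is at most $\varepsilon_m$, and it is zero when $k=1$. ∎

### A.2 Proof of Theorem 2

Take $h=\lfloor m/3\rfloor$. If $\delta\ge1$, then $\varepsilon_m\ge2$ and we may contract within the convex set $\Pi_m$. Otherwise, identify $S^j$ with the boundary of $[0,1]^{j+1}$, extend the map to the cube with values in $\Pi_m$, and apply Proposition 1.

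This deforms the sphere, within $\mathcal U^m_{\lambda-\varepsilon_m,r}$, to a family $\pi(u)$ that locally uses at most $h$ nodes. Fix one member $\pi^*$ of this family, regarded as a controller on $h$ nodes. We will install a copy of $\pi^*$ on unused nodes, continuously in $u$.

For $F\subseteq Q$, let $E_F$ be the space of $h$-tuples $e=(e_1,\dots,e_h)$ of probability vectors on $F$ with pairwise disjoint supports. This space is $(|F|-h-1)$-connected (Bárány, Shlosman and Szűcs, 1981).

Triangulate $S^j$ finely. For a simplex $\sigma$, let $F_\sigma$ consist of the nodes that are unused on every closed simplex containing $\sigma$. Then $|F_\sigma|\ge m-h$, and $F_\sigma\subseteq F_\tau$ whenever $\sigma\subseteq\tau$. Since $m-2h-1\ge j$, induction over skeleta gives a continuous map $e:S^j\to E_Q$ with $e(\sigma)\subseteq E_{F_\sigma}$.

Let $\hat e_i$ be the normalization of $(e_i-\frac1{2m})_+$. For each node $q$ with $e_i(q)>0$, move its rows a fraction $\min\{1,2m\,e_i(q)\}$ of the way to the rows of node $i$ of $\pi^*$, with each destination $i'$ replaced by the distribution $\hat e_{i'}$. This changes only unreachable nodes. Afterwards, every node in the support of $\hat e_i$ is an exact clone of node $i$.

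Next move $\nu$ linearly to $\sum_i\nu^*(i)\hat e_i$. The value moves linearly to $J_r(\pi^*)$. The resulting controller is a continuous function of $(\pi,e)\in\Pi_m\times E_Q$, and it has value $J_r(\pi^*)$ for every such pair. Since $\Pi_m\times E_Q$ is $j$-connected, we can now contract the family at constant value. ∎

### A.3 Proof of Theorem 3

**Construction.** Put $d=k-1$, $\kappa=1-\gamma$ and $\zeta=m^{-1/d}/8$. Place $b=\lceil1/(2\kappa)\rceil^d$ cubes of side $\kappa/4$ in $[\frac18,\frac12]^d$, at mutual distance at least $\kappa/4$. In each cube choose a *block* of $K=\lfloor m/b\rfloor$ grid points at mutual distance at least $\kappa/(4K^{1/d})\ge\zeta$. Let $X_0$ be the union of the blocks, and let $X_1=-X_0$ carry the reflected blocks. Set $\mathcal A=\mathcal O=X_0\cup X_1$.

There is a start state, and there are $k$ other states, identified with the vertices $v_s$ of a fixed simplex containing $[-1,1]^d$. Every point of this cube is the mean of a distribution on the vertices. The dynamics are as follows.

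- From the start state, an action in $X_i$ produces a uniform observation $o\in X_i$ and a state with mean $o$.
- From any other state, action $a$ produces an observation $o$ uniform on the block of $a$. The state is kept with probability $\gamma$. Otherwise it is redrawn with mean $a+(o-a)/\kappa\in[-1,1]^d$.

The start state is never re-entered, so Assumption 1 holds with $N=1$. Let $u_t$ be the mean of $v_{s_t}$ given the history, and let $e_t=u_t-a_t$. Then
$$u_1=o_1,\qquad u_{t+1}=o_{t+1}+\gamma e_t.$$

The reward is zero at the start state. Elsewhere it is
$$r(s,a)=\frac1{C\kappa}\,\mathbb E_o\big[2\langle a,v_s\rangle-|a|^2-\gamma|o|^2-2\gamma^2\langle o,v_s-a\rangle\big],$$
with $o$ uniform on the block of $a$. The bracket vanishes when $\gamma=1$ and $o=a$, so it is $O_d(\kappa)$. Hence $\|r\|_\infty\le1$ for a suitable $C=C(d)$.

Replacing $v_s$ by $u_t$ turns the bracket into $|u_t|^2-\gamma|u_{t+1}|^2-(1-\gamma^3)|e_t|^2$. Telescoping gives
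$$J_r(\pi)=J^*-\frac{1-\gamma^3}{C}\sum_{t\ge1}\gamma^t\,\mathbb E|e_t|^2,\tag{4}$$
where $J^*=\gamma\,\mathbb E|o_1|^2/C$ does not depend on $\pi$.

For $i=0,1$, take a controller with one node for each point of $X_i$. Each node plays its point and moves to the observed point. These controllers have $e_t=0$, so they are optimal. The continuous function $p(\pi)=\Pr(a_0\in X_0)$ equals $1$ at the first and $0$ at the second. It suffices to prove the claimed loss whenever $p(\pi)\in[0.4,0.6]$.

**Accumulation of error.** Let
$$\bar u_t=\mathbb E[u_t\mid q_t],\qquad V_t=\mathbb E|u_t-\bar u_t|^2,\qquad y_{t+1}=o_{t+1}+\gamma(\bar u_t-a_t).$$
For $t\ge1$, the triple $(a_t,o_{t+1},q_{t+1})$ is independent of $u_t$ given $q_t$. Since $u_{t+1}=y_{t+1}+\gamma(u_t-\bar u_t)$, it follows that
$$\mathbb E|e_t|^2=V_t+\mathbb E|\bar u_t-a_t|^2,\qquad V_{t+1}=\gamma^2V_t+\mathbb E|y_{t+1}-\bar u_{t+1}|^2.\tag{5}$$

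Let $T=\lceil1/\kappa\rceil\ge2$, so that $\gamma^T\ge\frac18$. We claim that $\sum_{t=1}^T\mathbb E|e_t|^2\ge c\zeta^2T^2$ for an absolute $c>0$. We may assume that the sum is at most $\zeta^2T^2$.

Let $G_t$ be the event that $|e_\tau|$ and $|\bar u_\tau-a_\tau|$ are at most $\kappa/32$ for all $1\le\tau\le t$. For large $m$, Markov's inequality and (5) give $\Pr(G_T)\ge\frac{11}{12}$. On $G_t$ we have $|a_\tau-o_\tau|\le\kappa/16$ for $1\le\tau\le t$. Hence $a_t$ lies in the block of $o_1$.

Fix $1\le t<T$. The variable $\bar u_{t+1}$ takes at most $m$ values. Let $m_B$ count those at distance less than $\kappa/8$ from block $B$, so that $\sum_Bm_B\le m$.

Condition on a history up to $a_t$, including the nodes, that lies in $G_t$ and has $o_1\in B$. Then $y_{t+1}$ is uniform on a translate of $B$ by at most $\kappa/32$. An open ball of radius $\zeta/2$ contains at most one point of this translate. For large $m$, we conclude that
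$$\Pr\big(|y_{t+1}-\bar u_{t+1}|<\zeta/2\big)\le\frac1{12}+\sum_B\Pr(o_1\in B)\frac{m_B}K\le\frac1{12}+\frac{0.6\,m}{bK}\le\frac34.$$

Now (5) gives $V_{t+1}\ge\gamma^2V_t+\zeta^2/16$. Thus $V_t\ge(t-1)\zeta^2/1024$ for $t\le T$, which proves the claim. By (4),
$$J^*-J_r(\pi)\ge\frac{c\,\kappa\zeta^2T^2}{8C}\ge\frac{c_k}{1-\gamma}\,m^{-2/d}.\qquad∎$$

### A.4 Proof of Theorem 4

Set $\gamma=1$ in the definition of the residual. The Cesàro limit $x$ of the law of $(s_t,q_t)$ makes $(\pi,x)$ exact, and $R_r(\pi,x)=\bar J_r(\pi)$.

Write $\pi(a,q'\mid q,o)=\psi(a\mid q)\eta(q'\mid q,a,o)$. For a probability vector $z$ with node marginal $p$, and for $0<\tau\le\frac12$, define a controller with the same $\nu$ by
$$\pi^\tau(a,q'\mid q,o)=(1-\tau-\tau^2)\,\pi(a,q'\mid q,o)+\tau\sum_{\tilde q}p_{\tilde q}\,\pi(a,q'\mid\tilde q,o)+\frac{\tau^2}{m|\mathcal A|}.$$
Its action probabilities are positive and do not depend on $o$. Hence its factors $\psi^\tau$ and $\eta^\tau$ are well defined and continuous in $(\pi,z,\tau)$.

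**Lemma 1.** *Under Assumption 2, if $\operatorname{res}(\pi,z)\le\tau^{3/2}$ and $\|r\|_\infty\le1$, then*
$$|\bar J_r(\pi^\tau)-R_r(\pi,z)|\le30\,\omega^{-3/2}\sqrt\tau.$$

Take the path $(\pi_t,z_t)$ of Section A.1, and let $\tau_*=(10\delta)^{2/3}$. We may assume that Proposition 1 applies and that $\tau_*\le\frac12$, since otherwise $\bar\varepsilon_m\ge2$.

Normalize $z_t$ to a probability vector. The residual is then at most $10\delta$, and $R_r$ changes by at most $2\delta$. By (3) and Lemma 1, the path $\pi_t^{\tau_*}$ loses $O(\omega^{-3/2}\delta^{1/3})$ for every $r\in\mathcal R_1$.

At each endpoint, decrease $\tau$ from $\tau_*$ to $0$. The pair there is exact, so Lemma 1 applies for all $\tau>0$. The rows of $\eta^\tau$ are bounded rational functions of $\tau$, so they converge as $\tau\to0$. The limit differs from the endpoint only in rows with $\psi(a\mid q)=0$, and these can be changed at no cost. ∎

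### A.5 Proof of Theorem 5

**Construction.** Let $\delta=\varepsilon/2$. Choose an odd number $K=2l+1\ge3$, and then $x\in(0,1)$, so that
$$\zeta:=K\big((1-\delta/4)^l+x\big)\le\delta(1-\lambda)/\lambda.$$

The actions are letters $\mathsf a,\mathsf b,\mathsf g$. There are three absorbing states, called *win*, *lose* and *jackpot*. Playing $\mathsf g$ at time $0$ leads to *jackpot*. Playing it later, before absorption, leads to *lose*.

Cut the action sequence after each $\mathsf b$ into *blocks*, and group consecutive blocks into *rounds* of $K$ blocks. At the start of a round, the environment raises a flag and draws a mode. The mode is $0$ with probability $\lambda$, and each of $1,\dots,K$ with probability $(1-\lambda)/K$.

- In mode $0$, a raised flag survives each letter with probability $x$.
- In mode $i\ge1$, it survives each letter of block $i$ with probability $x^K$, and other letters do not affect it.

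If the flag survives the round, the state becomes *win* in mode $0$ and *lose* in the other modes. Otherwise a new round begins. This requires only finitely many states.

A round without $\mathsf g$, with block lengths $n_1,\dots,n_K$, leads to *win* with probability $\lambda G$ and to *lose* with probability $(1-\lambda)A$, where
$$G=x^{n_1+\dots+n_K}\le A=\frac1K\sum_ix^{Kn_i}.$$
This is the inequality of arithmetic and geometric means, and equality holds exactly when all lengths agree. If they do not agree, then $\sum_in_i\ge K\min_in_i+1$, and so $G\le xKA$.

Let $r$ be the indicator of *win* and *jackpot*. Always playing $\mathsf g$ gives value $1$.

Let $\pi^\circ$ start at node $1$ and cycle through the nodes in order, playing $\mathsf b$ at node $m$ and $\mathsf a$ elsewhere. Its value is $\lambda$. For any $\pi\in\Pi_m$, let $d_q$ be the probability that a step from node $q$ *deviates* from $\pi^\circ$, either in its letter or in its next node. The function $\Delta(\pi)=\sum_qd_q$ is continuous and vanishes at $\pi^\circ$.

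Summing $G\le A$ over rounds gives $\Pr(\textit{win})\le\lambda$. Also $\Pr(\textit{jackpot})\le\Delta$. Every path in part 1 therefore meets the set $\{\Delta=\delta\}$. Fix a controller in this set. It observes nothing, so its letters do not depend on the environment.

**Claim.** From any node $q$ and for any $n$, the probability that the next two blocks both have length $n$ and contain no $\mathsf g$ is at most $1-\delta/4$.

From any node, the next $m$ steps are free of deviations with probability $\prod_{q'}(1-d_{q'})\ge\frac12$. In particular, all blocks end almost surely.

Suppose that $(q,n)\ne(1,m)$. With probability at least $\frac14$, there is no deviation for $2m$ steps. The two lengths are then $m-q+1$ and $m$, which are not both $n$.

Suppose that $(q,n)=(1,m)$. With probability at least $(1-e^{-\delta})/2\ge\delta/4$, the first deviation occurs at a step $i\le m$ and is followed by $m$ steps without deviation. If this deviation plays the wrong letter, the first $2m$ letters are not $(\mathsf a^{m-1}\mathsf b)^2$. Otherwise it moves to a node $q'\not\equiv i+1\pmod m$. Then $\mathsf b$ is played at step $i+m-q'+1\le2m$, which is not a multiple of $m$. The claim follows.

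**Part 1.** Apply the claim to the $l$ pairs of blocks that follow the first block of a round. From any starting node,
$$\Pr(n_1=\dots=n_K=n,\ \text{no }\mathsf g)\le(1-\delta/4)^l\Pr(n_1=n).\tag{6}$$
Since $x^{Kn_1}\le KA$, splitting into equal and unequal lengths gives $\mathbb E[G;\ \text{no }\mathsf g]\le\zeta\,\mathbb E[A]$.

A round therefore leads to *win* with probability at most $\lambda\zeta\,\mathbb E[A]$. It leads to *lose* or *jackpot* with probability at least $(1-\lambda)\mathbb E[A]$. Summing over rounds gives $\Pr(\textit{win})\le\lambda\zeta/(1-\lambda)\le\delta$. Hence $\bar J_r\le2\delta=\varepsilon$.

**Part 2.** Let $r'$ equal $1-\lambda$ at *win*, $-\lambda$ at *lose* and *jackpot*, and $0$ elsewhere. Given that it is reached, a round without $\mathsf g$ that ends at time $T$ contributes $\gamma^T\lambda(1-\lambda)(G-A)\le0$. A round containing $\mathsf g$ contributes a negative amount.

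Thus $J_{r'}\le0$. Equality holds for $\pi^\circ$, where $\Delta=0$, and for a controller that always plays $\mathsf b$, where $\Delta\ge1$. By (6), $J_{r'}<0$ on $\{\Delta=\delta\}$. The set of maximizers is therefore disconnected. ∎

### A.6 Proof of Corollary 1

The left inequality is weak duality. For the right one, let $Y\subset\mathcal R^*$ be the compact set of functionals $r\mapsto J_r(\pi)$ with $\pi\in\Pi_m$. The bilinear minimax theorem gives
$$\min_{r\in\mathcal C}\max_{\pi\in\Pi_m}J_r(\pi)=\max_{y\in\operatorname{conv}Y}\min_{r\in\mathcal C}y(r).$$
A maximizing $y$ is realized by one larger controller, which initially chooses among finitely many controllers on disjoint node sets. Compress it with Proposition 1 and $h=\lfloor m/3\rfloor$, and discard the unused nodes. This changes each $J_r$ by at most $\varepsilon_m$. If the proposition does not apply, then $\varepsilon_m\ge2$ and the bound is trivial.

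For the lower bound, use the POMDP of Section A.3. Let $r'$ vanish except at the start state, where it is $1$ on $X_0$ and $-1$ on $X_1$. Take $\mathcal C=\{r+\tau r':|\tau|\le1\}$. The min-max value is $J^*$. The max-min value is the maximum of $J_r(\pi)-\kappa|2p(\pi)-1|$. By considering whether $p(\pi)\in[0.4,0.6]$, we see that it is at most
$$J^*-\min\{\kappa/5,\ c_km^{-2/d}/\kappa\}.$$
For large $m$, the second term attains the minimum. ∎

## B Proof of Proposition 1

We need the following reweighting lemma, proved in Appendix C.

**Lemma 2.** *Let $d,H\ge1$. For $u\in[0,1]^j$, let $\mathcal G(u)\subset\mathbb R^Q$ be bounded, convex and symmetric, and let it contain a probability vector $p(u)$. Suppose that $p(u)$ and $\|v\|_u:=\sup_{g\in\mathcal G(u)}\langle g,v\rangle$ are continuous in $(u,v)$. Suppose also that, for every $\xi>0$, at most $\exp(H\xi^{-d/2})$ translates of the box $\{g:|g_q|\le\xi p_q(u)\ \forall q\}$ cover $\mathcal G(u)$.*

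*If $h\ge C_0(j+1)\log(j+2)$ and $\delta=C_d''(H/h)^{2/d}<1$, where $C_d''$ depends only on $d$, then there is a continuous map $w:[0,1]^j\to\mathbb R_+^Q$ with*
$$|\operatorname{supp}w(u)|\le h,\qquad\|w(u)-\mathbf 1\|_u\le\delta.$$

We omit $u$ from the notation where possible.

**Step 1: Flows.** An *edge* is a triple $e=(q,a,o)$. It has class $i(a,o)$ and carries the vector $y_e=\gamma\psi(a\mid q)\,x_qM_{a,o}\in L_{i(a,o)}$. Add an initial edge $e_0$ of class $0$, with $y_{e_0}=(1-\gamma)\rho$, $\eta(\cdot\mid e_0)=\nu$ and $L_0=\mathbb R\rho$. Exactness says that
$$x_q=\sum_{i=0}^Nx_{q,i},\qquad\text{where}\quad x_{q,i}=\sum_{e\text{ of class }i}\eta(q\mid e)\,y_e\in L_i.$$

Let $p_q=\|x_q\|_1$. Let $\mathcal F$ be the convex set of sublinear functions on $\mathbb R^{\mathcal S}$ with $|f(y)|\le\|y\|_1$. Define vectors in $\mathbb R^Q$ by
$$\mathrm{In}(f)_q=\sum_if(x_{q,i}),\qquad\mathrm{Out}(f)_q=\sum_{a,o}f(y_{q,a,o}),\qquad\mathrm{Rew}(r)_q=\sum_{s,a}x_q(s)\psi(a\mid q)r(s,a).$$
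Sublinearity gives
$$\langle\mathbf 1,\mathrm{In}(f)\rangle\le f(y_{e_0})+\langle\mathbf 1,\mathrm{Out}(f)\rangle.\tag{7}$$

**Step 2: Reweighting.** Form the Minkowski sum
$$\mathcal G=\mathrm{In}(\mathcal F)-\mathrm{In}(\mathcal F)+\mathrm{Out}(\mathcal F)-\mathrm{Out}(\mathcal F)+\mathrm{Rew}(\mathcal R_1).$$
It is convex and symmetric, and it contains all three kinds of vectors. Taking $f(y)=\sum_sy(s)$ shows that $p\in\mathcal G$. Every $f\in\mathcal F$ is $1$-Lipschitz, which gives the continuity required by Lemma 2.

For the covering condition we use the theorem of Bronshtein (1976). For $k\ge2$ and $0<\xi\le1$, the compact convex subsets of the unit ball of $\mathbb R^k$ have a Hausdorff $\xi$-net of size $\exp(O_k(\xi^{-(k-1)/2}))$.

By John's theorem, $\|\cdot\|_1$ on $L_i$ is within a factor $\sqrt k$ of a Euclidean norm. The restrictions $f|_{L_i}$ are thus support functions of convex sets of radius at most $\sqrt k$. Hence $\exp(O_k(N\xi^{-(k-1)/2}))$ tuples of support functions approximate every $(f|_{L_0},\dots,f|_{L_N})$ to within $\xi\|y\|_1$.

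All the flow vectors are nonnegative, so $\sum_i\|x_{q,i}\|_1=p_q$ and $\sum_{a,o}\|y_{q,a,o}\|_1\le p_q$. Each tuple therefore determines $\mathrm{In}(f)_q$ and $\mathrm{Out}(f)_q$ to within $\xi p_q$. Also, $\mathcal R_1$ has a $\xi$-net of size $(3/\xi)^D$, and a single box covers $\mathcal G$ when $\xi\ge5$.

Lemma 2 now applies with $d=k-1$ and $H=O_k(N+D)$. It gives continuous weights $w\ge0$, supported on at most $h$ nodes, with
$$|\langle w-\mathbf 1,g\rangle|\le\delta\qquad(g\in\mathcal G).\tag{8}$$

If $k=1$, the flow vectors of each class are nonnegative multiples of one vector. Then $\mathcal G$ spans a space of dimension at most $2N+D+1$. For $j=0$, Carathéodory's theorem for cones gives (8) with $\delta=0$ and $h=2N+D+1$.

**Step 3: Rerouting.** The set $W=\operatorname{supp}w$ is nonempty, since $\langle w,p\rangle\ge1-\delta$. Put $w_e=w_q$ for $e=(q,a,o)$, and $w_{e_0}=1$. Let $\eta'$ range over stochastic kernels from edges to $W$. By the minimax theorem,
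$$\min_{\eta'}\sum_{q\in W}\Big\|w_qx_q-\sum_e\eta'(q\mid e)w_ey_e\Big\|_1=\max_{(\alpha_q)}\Big[\sum_{q\in W}w_q\langle\alpha_q,x_q\rangle-\sum_ew_ef_\alpha(y_e)\Big],$$
where $\alpha_q\in[-1,1]^{\mathcal S}$ and $f_\alpha=\max_{q\in W}\langle\alpha_q,\cdot\rangle\in\mathcal F$. By (7) and (8), the bracket is at most
$$\langle w,\mathrm{In}(f_\alpha)\rangle-f_\alpha(y_{e_0})-\langle w,\mathrm{Out}(f_\alpha)\rangle\le2\delta.$$
So some $\eta'$ gives the vector $(w_qx_q)_q$ a residual of at most $2\delta$.

For $j\ge1$ we make this choice continuous. The kernel chosen at $u_0$ has residual at most $3\delta$ on a closed ball around $u_0$. Shrink the ball so that $\operatorname{supp}w(u)\supseteq\operatorname{supp}w(u_0)$ on it. Cover the cube by the interiors of finitely many such balls, and average the kernels with a partition of unity.

The residual stays at most $3\delta$ by convexity. Points close to $u$ lie only in balls that contain $u$. Hence the averaged kernels near $u$ use only nodes in $\operatorname{supp}w(u)$.

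**Step 4: Interpolation.** Set $\tilde w_q=w_q+\delta$ if $j\ge1$, and $\tilde w_q=w_q$ if $j=0$. Extend $\tilde w$ to edges as before, with $\tilde w_{e_0}=1$. Replacing $w$ by $\tilde w$ adds at most $2\delta$ to the residual. Keep $\psi$ fixed, and define
$$z_{t,q}=(1-t+t\tilde w_q)\,x_q,\qquad\eta_t(\cdot\mid e)=\frac{(1-t)\,\eta(\cdot\mid e)+t\,\tilde w_e\,\eta'(\cdot\mid e)}{1-t+t\tilde w_e}.$$
The row $\eta_t(\cdot\mid e_0)$ is the initial distribution. If $\tilde w_e=0$, which can happen only when $j=0$, leave that row unchanged and move it to $\eta'$ afterwards. This last move has no effect on (2), because $z_1$ vanishes at the source node of $e$.

The vector inside the residual is affine in $t$ and vanishes at $t=0$. Hence the residual is at most $5\delta$ throughout. The other two bounds in (2) follow from (8) with $g=p$ and $g=\mathrm{Rew}(r)$. ∎

## C Proof of Supporting Lemmas

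### C.1 Proof of Lemma 1

Write $T=T_\pi$. Let $\Lambda$ be the kernel that keeps the state and redraws the node from $p$. The transition matrix of $\pi^\tau$ is
$$T'=(1-\tau-\tau^2)T+\tau\Lambda T+\tau^2T''$$
for a stochastic matrix $T''$. By Assumption 2, every row of $\Lambda T$ dominates $\omega$ times every other row. Thus $T'$ satisfies Doeblin's condition with constant $\tau\omega$.

Let $r_\tau(s,q)=\sum_a\psi^\tau(a\mid q)r(s,a)$. The Poisson equation $\phi-T'\phi=r_\tau-\bar J_r(\pi^\tau)$ then has a solution with $\|\phi\|_\infty\le2/(\tau\omega)$. Multiplying it by $z$ gives
$$|\bar J_r(\pi^\tau)-R_r(\pi,z)|\le3\tau+(\tau^{3/2}+2\tau^2)\|\phi\|_\infty+\tau\,|(z\Lambda-z)T\phi|.\tag{9}$$

We bound the last term by a variance estimate. Let $V(s,q)$ be the variance of $\phi$ under $T'((s,q),\cdot)$. This row dominates $\frac\omega4T((\tilde s,q),\cdot)$ for every $\tilde s$. By Jensen's inequality,
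$$|T\phi(\tilde s,q)-T'\phi(s,q)|^2\le4V(s,q)/\omega.$$
So the oscillation of $T\phi(\cdot,q)$ is at most $4\sqrt{V(s,q)/\omega}$, for every $s$. Since $z\Lambda$ and $z$ have the same node marginal,
$$|(z\Lambda-z)T\phi|\le4\sqrt{zV/\omega}.$$

Finally, $\|zT'-z\|_1\le4\tau$ and $\|\phi-T'\phi\|_\infty\le2$. Therefore
$$zV=(zT'-z)(\phi^2)+z\big(\phi^2-(T'\phi)^2\big)\le4\tau\|\phi\|_\infty^2+4\|\phi\|_\infty\le\frac{24}{\tau\omega^2}.$$
Substituting into (9) gives the bound $30\,\omega^{-3/2}\sqrt\tau$. ∎

### C.2 Proof of Lemma 2

Write $B$ for the Euclidean unit ball, $V^\circ$ for the polar of $V$, and $\mathcal N(U,V)$ for the least number of translates of $V$ that cover $U$. We use the following published facts.

- **Entropy duality** (Artstein, Milman and Szarek, 2004). There are absolute constants $\alpha,\beta$ such that $\log\mathcal N(B,\alpha tV^\circ)\le\beta\log\mathcal N(V,tB)$ for every symmetric convex body $V$ and every $t>0$.
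- **Anderson's inequality.** Translating a symmetric convex set does not increase its standard Gaussian measure.
- **The Khatri–Šidák inequality.** The Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures.
- **Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **The Lovász local lemma.** Finitely many events can all be avoided if each has probability at most $1/(e(L+1))$ and is mutually independent of all but $L$ of the others.

Let $c_0>0$ be a small absolute constant. It suffices to prove the following reduction step.

*Suppose that $w\ge0$ is continuous, $\langle p,w\rangle\le2$, and $|\operatorname{supp}w(u)|\le n$ for all $u$, where $h<n\le|Q|$. Then there is a continuous $w'\ge0$ with*
$$|\operatorname{supp}w'(u)|\le(1-c_0/2)n,\qquad\|w'(u)-w(u)\|_u=O_d\big((H/n)^{2/d}\big).$$

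Indeed, start from $w=\mathbf 1$ and repeat the step until $n\le h$. The errors are dominated by a geometric series with sum at most $\delta$. Since $p\in\mathcal G$, the bound $\langle p,w\rangle\le1+\delta$ is maintained.

**Localization.** First replace $w$ by $(w-\tau)_+$, with $\tau>0$ so small that the error is at most $(H/n)^{2/d}$. By uniform continuity, on every set of sufficiently small diameter, all the supports now lie in one set $I$ of size $n$. Define
$$v_q=\frac{w_q}{\max\{1,\ c_0n\,w_qp_q/4\}}.$$
Then $v\le w$ and $v_qp_q\le4/(c_0n)$. Moreover, $v_q=w_q$ for all but at most $c_0n/2$ nodes. We write $v\circ\chi$ for the coordinatewise product.

**A set of large Gaussian measure.** Choose $\xi$ with $\beta H\xi^{-d/2}=c_0n$, and put $\varepsilon=32\alpha\xi/c_0=O_d((H/n)^{2/d})$. Fix $u_0$ and a corresponding set $I$, and let
$$K_0=\{\chi\in\mathbb R^I:\|v(u_0)\circ\chi\|_{u_0}\le\varepsilon/2\}.$$

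The set $V=\{v(u_0)\circ g:g\in\mathcal G(u_0)\}\subset\mathbb R^I$ is covered by $\exp(H\xi^{-d/2})$ balls of radius $\varrho=4\xi/(c_0\sqrt n)$. Apply entropy duality to the closure of $V+\varrho B$, with $t=2\varrho$. It follows that at most $e^{c_0n}$ translates of $K_0$ cover $2\sqrt nB$. This ball has Gaussian measure at least $\frac34$, so $K_0$ has measure at least $\frac34e^{-c_0n}$.

For $Z\subseteq I$ with $|Z|\le c_0n$, let $K_Z=K_0\cap\{\chi:|\chi_q|\le1\ \forall q\in Z\}$. By the Khatri–Šidák inequality, $K_Z$ has measure at least $\frac34e^{-2c_0n}$. By concentration, the expected distance from a standard Gaussian vector to $K_Z$ is at most $3\sqrt{c_0n}$, provided $C_0$ is large. Define the $1$-Lipschitz functions
$$\Phi(g)=\max_{|Z|\le c_0n}\operatorname{dist}(g,K_Z),\qquad\Psi(g)=\operatorname{dist}\big(g,[-1,\infty)^I\big).$$

There are at most $(e/c_0)^{c_0n}$ sets $Z$. For small $c_0$, concentration and a union bound give $\Phi(g)\le\sqrt n/20$, except with exponentially small probability. Since $\Pr(g_q\le-2)>0.022$, we similarly have $\Psi(g)\ge\sqrt n/8$. Hence, for an absolute $c_1>0$,
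$$\Pr\big(\Psi(g)-\Phi(g)<\sqrt n/20\big)\le e^{-c_1n}.\tag{10}$$

**A continuous choice of Gaussian vector.** Subdivide $[0,1]^j$ into small cubes, and each cube into the standard $j!$ simplices. For each simplex $\sigma$, fix $u_0\in\sigma$ and a set $I$ valid throughout $\sigma$. Take the mesh so fine that $\|v(u)\circ\chi\|_u$ varies by at most $\varepsilon/2$ over $\sigma$ whenever $|\chi|\le3\sqrt n$.

Attach independent standard Gaussian vectors $g_y\in\mathbb R^Q$ to the vertices $y$. With barycentric coordinates $\varphi(u)$, set
$$g(u)=\sum_y\varphi_y(u)\,g_y\big/|\varphi(u)|.$$
On $\sigma$, the restriction $g(u)_I$ is the image of a unit vector under an $n\times(j+1)$ Gaussian matrix.

Call $\sigma$ *good* if this matrix has norm at most $3\sqrt n$, and if $\Psi-\Phi\ge\sqrt n/20$ on the image of a fixed $\frac1{200}$-net of the unit sphere. The net can be chosen with at most $401^{j+1}$ points. By (10) and the standard bound on the norm of a Gaussian matrix, $\sigma$ fails to be good with probability at most $401^{j+1}e^{-c_1n}+e^{-n/2}$.

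Each simplex shares vertices with at most $3^jj!$ simplices. Since $n\ge C_0(j+1)\log(j+2)$, the local lemma gives a realization in which all simplices are good. Fix it. By the Lipschitz property, throughout every simplex,
$$|g(u)_I|\le3\sqrt n,\qquad\Phi(g(u)_I)<\Psi(g(u)_I).\tag{11}$$

**Projection.** Let $\chi(u)$ be the point nearest to $g(u)$ in
$$\{\chi\in\mathbb R^Q:\ \|v(u)\circ\chi\|_u\le\varepsilon,\ \chi\ge-\mathbf 1\}.$$
The constraints are convex, depend continuously on $u$, and hold strictly at $0$. Hence $\chi(u)$ is continuous. The first constraint involves only coordinates in $I$, so the projection splits over $I$ and its complement.

Let $Z=\{q\in I:\chi_q(u)=-1\}$, and suppose that $|Z|\le c_0n$. Dropping the inactive constraints $\chi_q\ge-1$, for $q\in I\setminus Z$, does not change the projection. The point of $K_Z$ nearest to $g(u)_I$ has norm at most $3\sqrt n$, because $0\in K_Z$. By the choice of mesh, it satisfies the remaining constraints. Therefore
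$$\Psi(g(u)_I)\le|g(u)_I-\chi(u)_I|\le\Phi(g(u)_I),$$
which contradicts (11). Hence $|Z|>c_0n$.

Finally, set $w'=w+v\circ\chi$. It is continuous and nonnegative, and $\|w'-w\|_u\le\varepsilon$. It vanishes outside $I$, and also at the more than $c_0n/2$ nodes of $Z$ where $v_q=w_q$. This proves the reduction step. ∎
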